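# Learning mixed quantum states of noisy circuits to relative error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The purity and eigenvalues of a noisy $N$-qubit state are exponentially small, so tomography in trace distance does not determine them to relative accuracy. We give protocols that use random single-qubit measurements on $\rho$ to output a state $\sigma$ with $(1-\varepsilon)\rho\le\sigma\le(1+\varepsilon)\rho$. They apply to nearest-neighbor circuits of known depth on a cubic lattice of fixed dimension, with product input, unital gates with bounded inverses (for instance unitary gates), and depolarizing noise of fixed positive rate after each layer. The number of measurements and the running time are polynomial in $N/\varepsilon$, uniformly in the depth. In one dimension, for every $\eta>0$, $O((N/\varepsilon)^{2+\eta})$ measurements suffice and $\sigma$ is a matrix-product operator of bond dimension $O((N/\varepsilon)^\eta)$. The exponent 2 is optimal. Polynomial bounds also hold for chains with depolarizing readout noise that have finite-range correlations or a uniformly mixing memory. Approximate factorization of the purity is never assumed. We show that it can be checked efficiently for these one-dimensional states, but not for general matrix-product operators.

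---

A noisy quantum processor prepares states of extensive entropy. Their purity, their overlaps with other states and the weight of their principal component all decay exponentially with the number of qubits $N$. Votto *et al.* [1] nevertheless extracted these quantities from a 96-qubit experiment, by fitting a matrix-product operator (MPO) to classical shadows [2]. Their analysis treats translation-invariant MPOs with finite correlation lengths, once the optimization is close to convergence. Their benchmark relies on the approximate factorization conditions (AFC)

$$\left|\frac{\mathrm{tr}[\rho_{AB}^2]\,\mathrm{tr}[\rho_{BC}^2]}{\mathrm{tr}[\rho_B^2]\,\mathrm{tr}[\rho_{ABC}^2]}-1\right|\le\alpha e^{-|B|/\xi}\tag{1}$$

for consecutive intervals $A,B,C$, and they leave the efficient verification of AFC open. This raises a basic question: do polynomially many local measurements really determine the exponentially small features of a noisy state?

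In this Letter we answer this question positively for the two classes of states defined below. For both, we construct an estimate $\sigma$ satisfying the operator inequality

$$(1-\varepsilon)\,\rho\;\le\;\sigma\;\le\;(1+\varepsilon)\,\rho .\tag{2}$$

Equivalently, $\sigma$ predicts the probability of every outcome of every measurement, however rare, to relative error $\varepsilon$. This implies closeness in trace distance and in the fidelity used in Ref. [1]. It also fixes each of the $2^N$ eigenvalues of $\rho$ to relative error $\varepsilon$.

Earlier guarantees for related states are additive. Finitely correlated states can be learned in trace distance at a cost that depends on a condition number [3]. Pure states of shallow circuits can be learned by local inversion [4,5], and so can mixed states with a locally reversible preparation, in time that becomes quasipolynomial at polylogarithmic depth [6]. Constant-depth chains with readout noise are learnable in trace distance [7]; see also Ref. [8] on additive-error tomography of noisy circuits. The purity alone can be estimated to relative error under AFC, which are known for finite-depth unitary circuits, generic translation-invariant MPOs and one-dimensional Gibbs states [9,10]. For a *known* noisy circuit, output probabilities can be computed to relative error beyond a constant depth [11], and in one dimension the state has an MPO approximation of polynomial bond dimension [12]. To our knowledge, Eq. (2) has not been obtained before for the states considered here, even at constant depth.

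*Setting and results—* Place $N$ qubits on a box in $\mathbb Z^d$, and let $\mathcal D(X)=(1-p)X+p\,\mathrm{tr}[X]\,\mathbb I/2$ with $0<p<1$. A *noisy circuit* $\Phi$ consists of $D\ge1$ layers. Each layer applies channels, called gates, to disjoint qubits or nearest-neighbor pairs, and then applies $\mathcal D$ to every qubit. The output is $\rho=\Phi(\pi)$, where $\pi$ is a product state.

A gate $\mathcal G$ is *$g$-invertible* if it has a linear inverse with $\|\mathcal G^{-1}\|_\diamond\le g$. The inverse need not be a channel. Unitary gates have $g=1$, and any gate within diamond distance $1/2$ of a unitary has $g=2$. The learner knows $d,p,g,D$, but not the gates, their positions or $\pi$.

A *measurement* means measuring each qubit of one copy of $\rho$ in an independent random Pauli basis. Time is counted in arithmetic operations. Throughout, $0<\varepsilon,\gamma\le1/2$ and $z=N/\varepsilon$.

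**Theorem 1 (noisy circuits).** *Fix $d,p,g$, and let $\rho$ be the output of a noisy circuit with unital $g$-invertible gates. From $M$ measurements one can compute a description of a state $\sigma$ that satisfies Eq. (2) with probability at least $1-\gamma$, with the following costs.*

*(a) $M$ and the running time are at most $\mathrm{poly}(z)\log(1/\gamma)$, with a polynomial independent of $D$.*

*(b) If $d=1$, then for every $\eta>0$ one can take $M=O(z^{2+\eta}\log(1/\gamma))$ and time $O(z^{3+\eta}\log(1/\gamma))$, and $\sigma$ is an MPO of bond dimension $O(z^\eta)$. The constants depend only on $p,g,\eta$.*

*(c) If $D$ is bounded, one can take $M=O(z^2\log(N/\gamma))$ and time $O(NM)$, and $\sigma$ is a tensor network of bounded bond dimension. Here the gates need not be unital, and noise is needed only after the last layer.*

On a chain we can go beyond circuits. Consider a state generated sequentially by channels $\mathcal N^0_j$, each of which takes a memory, emits a block of at most $w$ qubits, and passes on a new memory. The first memory is trivial and the last is discarded. This is the sequential form of a locally purified MPO. Let $\omega_j$ be the state of the memory after step $j$. Let $\mathcal T_j$ be the transfer channel, obtained from $\mathcal N_j^0$ by discarding the block, and put $\mathcal R_j(X)=\mathrm{tr}[X]\,\omega_j$. We call the state *$(w,\beta)$-mixing* if

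$$\beta\,\mathcal R_j\le\mathcal T_j\le\beta^{-1}\mathcal R_j\quad\text{for all }j.\tag{3}$$

An inequality between maps means that the difference is completely positive. A translation-invariant chain with a primitive transfer channel satisfies Eq. (3) after blocking, because powers of that channel converge to a reset to a full-rank state.

**Theorem 2 (noisy chains).** *Fix known $p,w$ and $\beta\in(0,1]$, and let $\rho=\mathcal D^{\otimes N}(\rho^0)$ on a chain. Suppose that either*

*(i) any two intervals separated by at least $w$ qubits are uncorrelated in $\rho^0$, or*

*(ii) $\rho^0$ is $(w,\beta)$-mixing.*

*Then $\mathrm{poly}(z)\log(1/\gamma)$ measurements and time suffice to output an MPO $\sigma$ that satisfies Eq. (2) with probability at least $1-\gamma$.*

This bound involves neither the memory dimension nor the singular values of the MPO. Case (i) covers all constant-depth one-dimensional circuits of arbitrary channels. Our last result shows the limits of these statements.

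**Theorem 3 (lower bounds).** *The following hold for large $N$ and success probability $2/3$, even with collective measurements on all copies.*

*(a) In the setting of Theorem 1, Eq. (2) requires $\Omega(z^2)$ copies, already for $D=1$.*

*(b) Fix $p,\alpha,\xi$. Distinguishing states for which the left side of Eq. (1) always vanishes from states that violate Eq. (1) requires $e^{\Omega(N)}$ copies, even among MPOs of bond dimension 2 with readout noise $p$.*

*(c) For small fixed $p$, Eq. (2) requires $e^{\Omega(\sqrt N)}$ copies for two-dimensional constant-depth circuits of arbitrary channels followed by $\mathcal D^{\otimes N}$.*

*Learning algorithm—* Our reconstructions share one principle. The last noise layer gives every local configuration a nonzero weight, so an error of size $\delta$ inserted locally into the true state is bounded by $O(\delta)\rho$ in the operator order. The difficulty is to find an estimator whose error consists only of such insertions, with the true state everywhere else.

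At bounded depth, we learn local linear maps that erase a region and rebuild it. They need not be positive, and each is found by a convex program of constant size. Their composition forgets its input and outputs $\sigma$ (Sec. B). This adapts the covering scheme of Refs. [4,5].

Beyond a constant depth, we group the Pauli expansion of $\rho$ into polymers and estimate the significant ones (Sec. C). The polymer decomposition and the use of hypercontractivity come from Refs. [11,13]. We add a stability bound in the operator order, and a weight that records the size of a polymer at every length scale. In one dimension every scale costs at least as much as the finest one, which gives the exponent $2+\eta$.

For Theorem 2, we write $\rho$ as a sum over places where noise cuts the chain (Sec. D), as in the cluster decomposition of Ref. [7] and the forgetful channels of Ref. [14]. At each cut we reset the memory to its true marginal. The pieces between cuts then become explicit polynomials in measurable density matrices, so the hidden tensors never have to be identified.

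*Application: verification and error mitigation—* Equation (2) is preserved by partial traces and by unnormalized postselection. By the min–max principle, the ordered eigenvalues of $\sigma$ and of all its marginals are within a factor $1\pm\varepsilon$ of those of $\rho$. Every Rényi entropy of fixed order different from 1 is therefore correct to $O(\varepsilon)$. Operator monotonicity gives $\|\log\sigma-\log\rho\|_\infty\le2\varepsilon$, so the entanglement Hamiltonian is learned in operator norm.

Since $\mathrm{tr}[\rho\sigma]\ge(1-\varepsilon)\mathrm{tr}[\rho^2]$ and $\mathrm{tr}[\sigma^2]\le(1+\varepsilon)\mathrm{tr}[\rho\sigma]$, the figure of merit of Ref. [1] obeys

$$\mathcal F_{\max}(\rho,\sigma)=\frac{\mathrm{tr}[\rho\sigma]}{\max(\mathrm{tr}[\rho^2],\mathrm{tr}[\sigma^2])}\ge1-\varepsilon .$$

In one dimension, contracting $\sigma$ gives the ratio in Eq. (1) to relative error $O(\varepsilon)$ for all $A,B,C$ at once, in polynomial time. AFC can thus be verified to that tolerance for the chains in Theorems 1 and 2. By Theorem 3(b), they cannot be verified efficiently in general.

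Finally, suppose the two largest eigenvalues of $\rho$ satisfy $\lambda_1\le(1-\zeta)\lambda_0$ with $\zeta>\varepsilon$. Let $\phi$ be a principal eigenvector of $\sigma$, with eigenvalue $\lambda'\ge(1-\varepsilon)\lambda_0$. Project the identity $(\lambda'-\rho)\phi=(\sigma-\rho)\phi$ away from the principal eigenvector of $\rho$. The angle $\vartheta$ between the two vectors then satisfies

$$\sin\vartheta\le\frac{\varepsilon}{\zeta-\varepsilon}.$$

The measurement cost of principal component analysis, used for error mitigation in Ref. [1], is therefore governed by the relative gap $\zeta$. The exponentially small eigenvalue $\lambda_0$ does not enter.

*Conclusions and outlook—* For the states in Theorems 1 and 2, polynomially many local measurements determine the whole density matrix to relative precision. For the one-dimensional circuits of Theorem 1, this costs nearly the same power of $N/\varepsilon$ as for a product state, at any depth.

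The constants, and the exponents in Theorems 1(a) and 2, grow rapidly as $p\to0$. We do not claim that every property of $\sigma$ is easy to compute; finding its principal eigenvector and contracting it for $d\ge2$ are separate problems. It remains open whether the sweeping algorithm of Ref. [1] attains Eq. (2), and whether Theorem 1 extends to continuous-time dynamics.

---

# Supplemental Materials

## A. Operator order and randomized measurements

This section collects the tools shared by all proofs. Distances are in the $\ell^\infty$ metric, and $Y^{+r}$ is the set of qubits within distance $r$ of $Y$. We write $\tau_Y$ for the maximally mixed state, $E_Y(X)=\tau_Y\otimes\mathrm{tr}_YX$, and $\bar p=1-p$.

For Hermitian $X$, the notation $X\prec A$ means $-A\le X\le A$. This relation is additive and is preserved by positive maps. It is also multiplicative:

$$X\prec A,\quad X'\prec A'\quad\Longrightarrow\quad X\otimes X'\prec A\otimes A'.\tag{A1}$$

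To see this, add the positive operators $(A+X)\otimes(A'\pm X')$ and $(A-X)\otimes(A'\mp X')$.

Expanding $\mathcal D^{\otimes Y}$, and writing $E_Y$ as the average of all Pauli conjugations on $Y$, gives

$$p^{|Y|}E_Y\le\mathcal D^{\otimes Y},\qquad \mathrm{id}\le4^{|Y|}E_Y,\qquad E_Y\mathcal D^{\otimes Y}=E_Y.\tag{A2}$$

Light-cone arguments need only trace preservation. Let $\Psi$ consist of $D$ layers of trace-preserving linear maps on qubits or nearest-neighbor pairs. The marginal of $\Psi(X)$ on $Y$ is obtained by applying the maps in the light cone of $Y$ to the marginal of $X$ on $Y^{+D}$. Similarly,

$$E_YX=0\quad\Longrightarrow\quad E_{Y^{+D}}\Psi(X)=0.\tag{A3}$$

Both statements follow layer by layer, because a map whose outputs are all traced out can be replaced by the trace. They apply to both $\Phi$ and $\Phi^{-1}$.

**Lemma 1.** *Given $m$ sets of at most $k$ qubits and $\delta\le1$, a number $M=O(48^k\delta^{-2}\log(4^km/\gamma))$ of measurements suffices to estimate every Pauli expectation value on every set to error $4^{-k}\delta$, with probability at least $1-\gamma$. The time is $O(k4^kmM)$. In particular, for each set $Y$, any partial sum of $2^{|Y|}\rho_Y=\sum_P\mathrm{tr}[\rho P]\,P$ is estimated to error $\delta$ in operator norm.*

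*Proof.* The classical-shadow estimator [2] of a Pauli string on at most $k$ qubits is unbiased, is bounded by $3^k$, and has variance at most $3^k$. Apply Bernstein's inequality and a union bound. ∎

From now on we condition on the success of these estimates.

## B. Circuits of bounded depth

In this section we prove Theorem 1(c). The letter $C$ denotes constants that depend only on $d,p,g,D$ and may change from line to line.

### 1. Local rebuilding maps

Set $u=2^{d+1}D$. Partition the lattice into cubic patches $t$ of side $2(u+3D)$, and give them $2^d$ colors according to the parities of their positions. Define

$$A_t=t^{+u},\qquad W_t=A_t^{+2D},\qquad B_t=A_t^{+3D},\qquad V_t=A_t^{+4D}.$$

The sets $B_t$ of one color are disjoint. Call a linear map $L$ acting on $W_t$ *admissible* if:

1. it preserves Hermiticity and trace, and $\|L\|_\diamond\le C_1$;
2. $E_{Y'}L=E_{Y'}LE_Y$ for every $Y\subseteq W_t$, where $Y'=Y^{+2D}\cap W_t$;
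3. $L=LE_{A_t}$.

The second condition limits the range of $L$. The third says that $L$ ignores its input on $A_t$. All three conditions are convex.

For a suitable $C_1=C_1(d,p,g,D)$, some admissible map fixes $\rho$. Indeed, let $\mathcal R$ reset the qubits of $A_t^{+D}$ to their input state, and put $L^*=\Phi\mathcal R\Phi^{-1}$. Then $L^*\rho=\rho$. Gates outside the light cone of $A_t^{+D}$ cancel, so $L^*$ acts on $W_t$ and satisfies condition 1.

If $E_YX=0$, two applications of Eq. (A3) give $E_{Y^{+2D}}L^*X=0$; the single-qubit resets do not enlarge the set. This is condition 2. If $E_{A_t}X=0$, then $\Phi^{-1}X$ has zero partial trace over $A_t^{+D}$, so $\mathcal R\Phi^{-1}X=0$. This is condition 3.

The algorithm estimates every $\rho_{V_t}$ to error $\delta$ in trace norm, using Lemma 1. It then finds an admissible $L_t$ that minimizes $\|(L_t-\mathrm{id})\hat\rho_{V_t}\|_1$ to within $\delta$. After the linear constraints are eliminated, this is a convex program of constant size; slack in the norm constraint only changes $C_1$. Comparison with $L^*$ gives

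$$\|(L_t-\mathrm{id})\rho_{V_t}\|_1\le C\delta.\tag{B1}$$

Let $\mathcal L$ apply all the $L_t$, one color after another. The output is $\sigma=\mathcal L(\tau^{\otimes N})$. It has unit trace and is a tensor network of bounded bond dimension.

### 2. The composition forgets its input

We claim that $\sigma=\mathcal L(\rho)$. Fix a qubit $y$ in a patch $t$, and an operator $X$ with $E_yX=0$. By condition 2, the maps of one color send an operator annihilated by $E_Y$ to one annihilated by $E_{Y^{+2D}}$. Fewer than $2^d$ colors precede that of $t$, so the operator reaching $L_t$ is annihilated by $E_{A_t}$. By condition 3, $\mathcal LX=0$.

Thus $\mathcal L=\mathcal LE_y$ for every $y$, which proves the claim.

### 3. Error in the operator order

Put $Q_t=\Phi^{-1}(L_t-\mathrm{id})\Phi$. This map acts on $B_t$ and has diamond norm at most $C$. Since $\pi$ is a product state,

$$Q_t\pi=e_t\otimes\pi_{B_t^c}.$$

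Here $e_t$ is the marginal of $\Phi^{-1}(L_t-\mathrm{id})\rho$ on $B_t$. It is a bounded linear function of $(L_t-\mathrm{id})\rho_{V_t}$, so $\|e_t\|_1\le C\delta$ by Eq. (B1). Expanding $\sigma=\Phi\prod_t(\mathrm{id}+Q_t)\,\pi$ gives

$$\sigma-\rho=\sum_{S\ne\emptyset}\Phi(Q_S\pi),\tag{B2}$$

where $S$ runs over sets of patches and $Q_S$ is the product of the $Q_t$, $t\in S$, in color order.

Let $S_0$ consist of those $t\in S$ for which $B_t$ meets no $B_{t'}$ with $t'\in S$ of earlier color. The corresponding maps have disjoint supports and commute with everything applied before them. They can therefore be applied directly to $\pi$, and each gives a factor $e_t$.

Every other element of $S$ is joined to $S_0$ by a chain of fewer than $2^d$ overlapping sets $B_t$. Hence $|S|\le C|S_0|$, and at most $C^{|S_0|}$ sets $S$ have a given $S_0$. With $B_S=\bigcup_{t\in S}B_t$, we obtain

$$Q_S\pi=Z_S\otimes\pi_{B_S^c},\qquad Z_S=Z_S^\dagger,\qquad\|Z_S\|_1\le(C\delta)^{|S_0|}.$$

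We have $Z_S\prec\|Z_S\|_1\,2^{|B_S|}\tau_{B_S}$. For $U=B_S^{+D}$, Eqs. (A2) and (A3) give

$$\Phi(\tau_{B_S}\otimes\pi_{B_S^c})\le4^{|U|}E_U\Phi(\tau_{B_S}\otimes\pi_{B_S^c})=4^{|U|}E_U\rho\le(4/p)^{|U|}\rho .$$

Since $|U|\le C|S_0|$, it follows that $\Phi(Q_S\pi)\prec(C\delta)^{|S_0|}\rho$. Summing Eq. (B2) according to $S_0$,

$$\sigma-\rho\prec\big[(1+C\delta)^N-1\big]\rho .$$

Taking $\delta=1/(2Cz)$ gives Eq. (2), and Lemma 1 gives the stated costs. We used neither unitality nor any noise before the last layer. This proves Theorem 1(c). ∎

## C. Circuits of large depth

In this section we prove Theorem 1(a,b) for depths above a constant; smaller depths are covered by Sec. B. The gates are unital, and their invertibility is not used.

### 1. A multiscale weight

Let $T$ be a power of two, sufficiently large in terms of $p$ and $d$, and assume $D\ge4T$. Let $R$ be the largest power of two with $R\le D/4$, so that $T\le R$ and $D<8R$. Partition the lattice into nested dyadic cubes of sides $r=T,2T,\dots,R$. We call the smallest cubes *cells* and the largest ones *blocks*.

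For a set $S$ of cells, let $n_r(S)$ be the number of cubes of side $r$ that meet $S$, and define the *cost*

$$c(S)=\sum_{r=T,2T,\dots,R}r\,n_r(S).$$

Put $f=2^N\rho=\sum_P\mathrm{tr}[\rho P]\,P$. Let $\Delta_S$ be the part of this sum whose Pauli strings act nontrivially on exactly the cells in $S$. Thus $f=\sum_S\Delta_S$ and $\Delta_\emptyset=\mathbb I$.

**Lemma 2.** *With $\mu=p/(2\cdot5^d)$ and $T$ sufficiently large, $\|\Delta_S\|_\infty\le e^{-\mu c(S)}$ for all $S$.*

*Proof.* We use the normalized norms $\|X\|_{(q)}=(2^{-n}\mathrm{tr}|X|^q)^{1/q}$ on $n$ qubits. Unital channels contract all of them. The hypercontractive inequality [15] states that

$$\|\mathcal D^{\otimes n}X\|_{(1+x/\bar p^2)}\le\|X\|_{(1+x)}\qquad\text{for all }x>0.$$

The same inequality therefore holds for one layer of the circuit.

Restrict the circuit to $U=S^{+D}$ by deleting all gates not contained in $U$. This does not change the marginal on $S$, and $|U|\le(17R)^dn_R$. We obtain $\Delta_S$ by evolving $2^{|U|}\pi_U$ and then applying

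$$\Pi_S=E_{U\setminus S}\prod_{a\in S}(\mathrm{id}-E_a).$$

This map has norm at most $2^{n_T}$ for every $\|\cdot\|_{(q)}$. We follow the evolution in three stages.

*First stage.* Initially $\|2^{|U|}\pi_U\|_{(1+x)}\le2^{|U|x}$. Take $x=\bar p^{4R}$. After $2R$ layers, and hence also after $D-2R\ge2R$ layers, the $(2)$-norm is at most $2^{|U|\bar p^{4R}}$.

*Second stage.* Fix a scale $r$ and a layer $t$ with $D-2r<t\le D-r$. Consider, just after this layer, a Pauli string of weight less than $n_r/5^d$. Each qubit lies within distance $2r$ of at most $5^d$ cubes of side $r$. The string is therefore the identity on $a^{+2r}$ for some cell $a\in S$.

By unitality, a region on which an operator is the identity shrinks by at most one site per layer. The evolved string is thus the identity on $a$, and $\Pi_S$ annihilates it. We may consequently insert the projection onto weights at least $n_r/5^d$ after layer $t$, without changing $\Delta_S$. Together with the noise of that layer, this projection contracts the $(2)$-norm by $\bar p^{\,n_r/5^d}$.

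There are $r$ such layers for each scale, and different scales use different layers. The total contraction is $\bar p^{\,c(S)/5^d}\le e^{-2\mu c(S)}$.

*Third stage.* The last $T$ layers contract from the $(2)$-norm to the $(q)$-norm, with $q=1+\bar p^{-2T}$. Since $\Delta_S$ acts on at most $n_TT^d$ qubits, $\|\Delta_S\|_\infty\le2^{n_TT^d/q}\|\Delta_S\|_{(q)}$.

Combining the stages,

$$\|\Delta_S\|_\infty\le2^{\,n_T+n_TT^d\bar p^{2T}+n_R(17R)^d\bar p^{4R}}\,e^{-2\mu c(S)}.$$

For large $T$, the prefactor is at most $8^{n_T}\le8^{c(S)/T}\le e^{\mu c(S)}$. ∎

### 2. Polymers

Call two distinct blocks *adjacent* if their distance is at most $2D$. Each block has fewer than $h=33^d$ adjacent blocks. Let $B(S)$ be the set of blocks meeting $S$, and let $B^+(S)$ also include the blocks adjacent to them.

A *polymer* is a nonempty $S$ for which $B(S)$ is connected. Two polymers $S,S'$ are *compatible* if $B^+(S)\cap B(S')=\emptyset$. Compatible polymers have disjoint backward light cones, so their Pauli expectation values factorize. Hence

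$$f=\sum_{\mathcal S}\prod_{S\in\mathcal S}\Delta_S,\tag{C1}$$

where $\mathcal S$ runs over families of pairwise compatible polymers.

Put $v(S)=2^{h\,n_R(S)}$. There is a constant $\kappa=\kappa(d)$ such that, for every block $b$ and every $k\ge0$,

$$\sum_{\text{polymers }S:\ b\in B(S),\ c(S)\le k}v(S)\le e^{\kappa k/T}.\tag{C2}$$

Indeed, the sum is empty if $k<T$. Otherwise $\sum_rn_r\le k/T$. The connected set $B(S)$ is specified by a walk from $b$ of length at most $2k/T$ around a spanning tree. The set $S$ is then specified by at most $2^dk/T$ bits, which list the occupied children of each occupied cube. Finally, $v(S)\le2^{hk/T}$. This encoding also enumerates the polymers.

Take $T\ge2\kappa/\mu$. Summing over integer costs, Lemma 2 and Eq. (C2) give

$$\sum_{\text{polymers }S:\ b\in B(S),\ c(S)\ge K}v(S)\,\|\Delta_S\|_\infty\le C_0e^{-\mu K/2},\qquad C_0=\frac1{1-e^{-\mu/2}}.\tag{C3}$$

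Every polymer has cost at least $T$. We take $T$ large enough that $C_0e^{-\mu T/2}\le1/2$.

### 3. Stability in the operator order

**Lemma 3.** *In Eq. (C1), replace each $\Delta_S$ by a Hermitian operator $\hat\Delta_S$ on the same qubits, and call the result $\hat f$. Then*

$$\hat f-f\prec(e^x-1)f,\qquad x=\sum_{\text{polymers }S}v(S)\,\|\hat\Delta_S-\Delta_S\|_\infty .$$

*Proof.* For a set $V$ of blocks, let $f_V$ be the sum of $\Delta_S$ over all sets of cells $S$ with $B(S)\subseteq V$. It is a positive multiple of $\rho_V\otimes\mathbb I$, so $f_V\ge0$. We first show that

$$f_{V\setminus b}\le2f_V\qquad\text{for all }b\in V.\tag{C4}$$

The argument is an operator version of the induction behind Dobrushin's criterion and the Lovász local lemma [16]. Separating the polymer that meets $b$,

$$f_V-f_{V\setminus b}=\sum_{\text{polymers }S:\ b\in B(S)\subseteq V}\Delta_S\,f_{V\setminus B^+(S)}.$$

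The two factors in each term act on disjoint qubits. Since $|B^+(S)|\le h\,n_R(S)$, induction on $|V|$ gives $f_{V\setminus B^+(S)}\le v(S)f_{V\setminus b}$. Equations (A1) and (C3) then yield $f_V-f_{V\setminus b}\prec\frac12f_{V\setminus b}$, which proves Eq. (C4).

Now expand $\hat f$ in the differences $\hat\Delta_S-\Delta_S$, and resum the polymers that are left unchanged:

$$\hat f-f=\sum_{\mathcal S\ne\emptyset}\Big[\prod_{S\in\mathcal S}(\hat\Delta_S-\Delta_S)\Big]f_{V(\mathcal S)}.$$

Here $V(\mathcal S)$ is the complement of $\bigcup_{S\in\mathcal S}B^+(S)$. By Eq. (C4), $f_{V(\mathcal S)}\le f\prod_{S\in\mathcal S}v(S)$. Apply Eq. (A1) to each term, then drop the compatibility constraint in the resulting sum of nonnegative numbers. ∎

### 4. The estimator and its cost

Set

$$K=\frac2\mu\ln(4C_0z),\qquad\delta=\frac{e^{-\kappa K/T}}{4z}.$$

For each polymer of cost at most $K$, estimate $\Delta_S$ to error $\delta$ using Lemma 1. Set $\hat\Delta_S=0$ for all other polymers. The list of these estimates describes the output $\sigma=2^{-N}\hat f$, which has unit trace because each $\hat\Delta_S$ is traceless. By Eqs. (C2) and (C3),

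$$x\le Ne^{\kappa K/T}\delta+NC_0e^{-\mu K/2}=\varepsilon/2 .$$

Lemma 3 therefore gives Eq. (2).

We estimate at most $Ne^{\kappa K/T}$ polymers. Each has at most $n_TT^d\le KT^{d-1}=O(\log z)$ qubits, whatever the depth. By Lemma 1, the number of measurements and the time are polynomial. Together with Sec. B for $D<4T$, this proves Theorem 1(a).

### 5. One dimension

For $d=1$, a cube of side $r$ contains at most $r/T$ cells, so $r\,n_r\ge Tn_T$ at every scale. There are $s=1+\log_2(R/T)$ scales. A polymer of cost at most $K$ therefore contains at most $k=K/s$ qubits.

The constants $\mu,C_0,\kappa$ do not depend on $T$. Given $\eta'>0$, we first choose $T$ so that $e^{\kappa K/T}=O(z^{\eta'})$. We then choose $D_0\ge4T$ so that $48^{K/s}=O(z^{\eta'})$ whenever $D\ge D_0$. For these depths, Lemma 1 gives

$$M=O\big(z^{2+3\eta'}\log(z/\gamma)\big),$$

and the time is $O(Nz^{2\eta'}M\log z)$.

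It remains to write $\sigma$ as an MPO. Assign to each polymer the interval that starts at its first block and ends $2D$ sites after its last block. Two polymers are compatible exactly when their intervals are disjoint. For a retained polymer, the interval has length at most $n_R(R+2D)\le17K$.

Expand each $\hat\Delta_S$ in Pauli strings. Then $\hat f$ is a sum over placements of disjoint intervals, each labeled by a polymer and a string. Let the virtual index on a bond record the labeled interval crossing it, if there is one. This gives an MPO of bond dimension

$$O\big(Ke^{\kappa K/T}4^k\big)=O(z^{2\eta'}\log z).$$

Taking $\eta'=\eta/6$, and using Sec. B for $D<D_0$, proves Theorem 1(b). ∎

## D. Noisy chains

In this section we prove Theorem 2. In case (i), divide the chain into blocks of $w$ qubits, the last possibly shorter, and set $\beta=1$. In case (ii), use the emitted blocks. Intervals and their lengths now refer to blocks. Define

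$$\nu=\beta p^w,\qquad\theta=1-\beta^2(p/4)^w.$$

### 1. A renewal identity

For an interval $I$ and $S\subseteq I$, put

$$\Gamma_I(S)=\nu^{|S|}\,\tau_S\otimes\bigotimes_J\rho_J,\qquad K_I=\sum_{S\subseteq I}(-1)^{|S|}\Gamma_I(S),\tag{D1}$$

where $J$ runs over the maximal intervals of $I\setminus S$. The operators $K_I$ are a variant of Boolean cumulants. For every state,

$$\rho_I=\sum_{S\subseteq I}\nu^{|S|}\,\tau_S\otimes\bigotimes_JK_J.\tag{D2}$$

Indeed, after substituting Eq. (D1), the term with $\tau$ on a set $S'$ has total coefficient $(\nu-\nu)^{|S'|}$.

**Lemma 4.** *In both cases of Theorem 2, $\Gamma_I(S)\le\rho_I$ and $0\le K_I\le\theta^{|I|}\rho_I$.*

*Proof.* In case (ii), let $\mathcal N_j$ be $\mathcal N_j^0$ followed by the noise on its block, and let $\mathcal F_j(X)=\mathrm{tr}[X]\,\tau_j\otimes\omega_j$. Since $E_j\mathcal N_j=\tau_j\otimes\mathcal T_j$, Eqs. (3) and (A2) give

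$$\nu\mathcal F_j\le\mathcal N_j\le(4^w/\beta)\,\mathcal F_j,\qquad\text{and hence}\qquad0\le\mathcal N_j-\nu\mathcal F_j\le\theta\mathcal N_j .$$

For $I=[i,k]$, we obtain $\rho_I$ by applying $\mathcal N_i,\dots,\mathcal N_k$ to $\omega_{i-1}$ and discarding the memory. Replacing $\mathcal N_j$ by $\nu\mathcal F_j$ for $j\in S$ gives $\Gamma_I(S)$, because each reset prepares the true state of the memory. Replacing every $\mathcal N_j$ by $\mathcal N_j-\nu\mathcal F_j$ therefore gives $K_I$. Both claims follow, since composition preserves the order of completely positive maps.

In case (i), discarding a block decouples its two sides, so $\Gamma_I(S)=\nu^{|S|}E_S\rho_I$. Writing $\mathcal D_j$ for the noise on block $j$, we have

$$K_I=\bigotimes_{j\in I}(\mathcal D_j-\nu E_j)\,\rho_I^0 .$$

Equation (A2) gives $0\le\mathcal D_j-\nu E_j\le\theta\mathcal D_j$, and both claims follow in the same way. ∎

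### 2. Estimation

Use Lemma 1 on all intervals of at most $\ell$ blocks, so that $\hat\rho_J-\rho_J\prec\delta\tau_J$. Lemma 4 with $S=J$ gives $\tau_J\le\nu^{-\ell}\rho_J$. Define $\hat K_I$ by Eq. (D1) with the estimated marginals if $|I|\le\ell$, and set $\hat K_I=0$ otherwise. By Eq. (A1) and Lemma 4, $\hat K_I-K_I\prec\varepsilon_I\rho_I$, where

$$\varepsilon_I=\begin{cases}2^\ell\big[(1+\delta\nu^{-\ell})^\ell-1\big],&|I|\le\ell,\\[2pt] \theta^{|I|},&|I|>\ell.\end{cases}$$

Let $\tilde\sigma$ be the right side of Eq. (D2) for the whole chain, with $\hat K$ in place of $K$. Expand it in the differences $\hat K_J-K_J$, and fix the nonempty family $\mathcal J$ of intervals that carry a difference. The blocks bordering these intervals form a set $\partial\mathcal J$, and each of them carries $\nu\tau$. On every remaining interval $I'$, Eq. (D2) resums the other factors to $\rho_{I'}$.

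By Eq. (A1) and Lemma 4, the contribution $X_{\mathcal J}$ of this family satisfies

$$X_{\mathcal J}\prec\Big(\prod_{J\in\mathcal J}\varepsilon_J\Big)\Gamma(\partial\mathcal J)\le\Big(\prod_{J\in\mathcal J}\varepsilon_J\Big)\rho,$$

where $\Gamma$ refers to the whole chain. Summing over $\mathcal J$ gives $\tilde\sigma-\rho\prec(e^x-1)\rho$, with

$$x=\sum_I\varepsilon_I\le N\ell\,2^\ell\big[(1+\delta\nu^{-\ell})^\ell-1\big]+\frac{N\theta^\ell}{1-\theta}.$$

Choose $\ell=O(\log z)$ and then $\delta=1/\mathrm{poly}(z)$ so that $e^x-1\le\varepsilon/3$. The state $\sigma=\tilde\sigma/\mathrm{tr}\,\tilde\sigma$ then satisfies Eq. (2).

As in Sec. C.5, $\tilde\sigma$ is a sum over placements of disjoint labeled intervals. Each consists of an interval $J$ and its following block, if any, and the uncovered blocks carry $\nu\tau$. Thus $\tilde\sigma$ is an MPO of bond dimension $O(\ell^24^{w\ell})$, whose trace can be computed by contraction. All costs are polynomial, which proves Theorem 2. ∎

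## E. Lower bounds

In this section we prove the three parts of Theorem 3.

### 1. Product states

Let $y=15\varepsilon/N$, and for $s\in\{\pm1\}^N$ put $\rho_s=\bigotimes_i(\mathbb I+s_iyZ_i)/2$. For large $N$ we have $y\le\bar p$, so these are outputs of depth-one noisy circuits with identity gates.

If $s$ and $s'$ differ in $H$ places, the probabilities they assign to the basis state $s$ have ratio $[(1+y)/(1-y)]^H\ge e^{2yH}$. If one $\sigma$ satisfies Eq. (2) for both states, this ratio is at most $(1+\varepsilon)/(1-\varepsilon)\le e^{3\varepsilon}$. Hence $H\le N/10$.

A successful learner therefore recovers a uniformly random $s$ to Hamming distance $N/10$. By Fano's inequality, its output carries at least $N[2/3-h_2(1/10)]-1=\Omega(N)$ bits about $s$, where $h_2$ is the binary entropy. By the Holevo bound, $M$ copies carry at most

$$MN\big[1-h_2\big((1+y)/2\big)\big]\le MNy^2$$

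bits. Thus $M=\Omega(z^2)$. ∎

### 2. Verification of AFC

Let $t=(1+\bar p^2)^{-N/2}$, and consider

$$\rho_0=\tau^{\otimes N},\qquad\rho_1=(1-t)\,\tau^{\otimes N}+t\,\mathcal D(|0\rangle\langle0|)^{\otimes N}.$$

Both are MPOs of bond dimension at most 2 with readout noise $p$. The left side of Eq. (1) always vanishes for $\rho_0$. For $\rho_1$, any $k$ qubits have purity

$$2^{-k}\big[1-t^2+t^2(1+\bar p^2)^k\big].$$

If $A,B,C$ are thirds of the chain, the ratio in Eq. (1) tends to $1/2$ as $N\to\infty$, so Eq. (1) fails. The two states have trace distance at most $t$. Distinguishing them therefore takes $\Omega(1/t)=e^{\Omega(N)}$ copies. ∎

### 3. Noninvertible gates in two dimensions

Put independent uniform signs $s_x$ on the vertices of an $L\times L$ grid. Each edge $xx'$ outputs a flag, which equals 1 with probability $1/4$, and a sign. The sign equals $s_xs_{x'}$ if the flag is 1, and is uniformly random otherwise.

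Fix two vertices $u,v$ in one row, at distance $\Theta(L)$ from each other and from the boundary. They output $s_u$ and $b\,s_v$, where $b=\pm1$ is the unknown parameter. All other bits are reset. This is a constant-depth circuit of nearest-neighbor channels on $N=\Theta(L^2)$ qubits. Call its outputs after readout noise $\rho_\pm$.

Suppose that no path of flagged edges joins $u$ to $v$. Flipping all signs in the flagged cluster of $v$ then exchanges the two values of $b$ and leaves the other outputs unchanged. The trace distance between $\rho_+$ and $\rho_-$ is therefore at most the probability of such a path, which is bounded by

$$\sum_{k\ge\mathrm{dist}(u,v)}4\cdot3^{k-1}\,4^{-k}=e^{-\Omega(L)}.$$

Now condition on every edge being read as $(1,+)$. This event has the same probability for both values of $b$. For small $p$, its likelihood on one edge is at least $1/5$ if the two vertex signs agree, and at most $p$ if they disagree. The conditioned signs thus follow a ferromagnetic Ising model whose temperature tends to zero with $p$. By Peierls' argument, $s_u=s_v$ with conditional probability at least $9/10$, for small $p$ and large $L$.

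The two vertex outputs consequently agree with conditional probability at least $4/5$ under $\rho_+$, and at most $1/5$ under $\rho_-$. One event therefore has probabilities that differ by a factor of at least $4>(1+\varepsilon)/(1-\varepsilon)$, so no $\sigma$ satisfies Eq. (2) for both states. A successful learner must distinguish them, which takes $e^{\Omega(L)}=e^{\Omega(\sqrt N)}$ copies. ∎
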